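# Reliability Limits the Tuning of the Neural Feedback-Triad Except at Two Sequences of Rational Frequencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** The threshold-linear feedback-triad, with equal delays and positive feed-forward and lateral weights, is governed by two effective weights $\eta$ and $\xi$ and has been proposed as a narrow bandpass filter. We ask how narrow the filter can be if it must be reliable, that is, forget its initial state under every bounded stimulus. In the resonant regime $\eta<0$, $\xi\neq0$, we prove that the linear bandwidth has a positive lower bound at each resonant frequency, except along two explicit sequences where it can be arbitrarily small. For $\xi<0$ these are $k/(4k+2)$ and $k/(6k-2)$ cycles per delay, $k\ge2$. At the limit of reliability, the perturbations that persist share one frequency, which varies continuously with the weights. It is irrational for uncountably many weight pairs. There the circuit is entrained by every periodic stimulus and is nevertheless unreliable.

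---

A sensory circuit can serve as a filter only if its response is eventually determined by the stimulus. This requirement appears in physiology as reliability [1] and in recurrent network theory as the echo state property [2]. Caudill, Brandt, Nussinov and Wessel [3] studied the feedback-triad, a three-neuron motif of the vertebrate visual system, and reduced its five synaptic weights to two effective ones. They described its convergent region by a linear criterion. They also reported a resonance of width $2.5\times10^{-4}$ at frequency $0.2$, and suggested that the circuit is a bandpass filter whose frequency can be reset by neuromodulation.

In this Letter we determine how far that proposal is compatible with reliability. The linear criterion guarantees reliability exactly at two sequences of rational frequencies. At every other frequency of the resonant regime, reliability imposes a minimum bandwidth (Theorem 1). We then decide when a failure of reliability at this minimum can be detected by a periodic stimulus, and find uncountably many circuits in which it cannot (Theorem 2).

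It is known that stability without input need not give the echo state property [4] or entrainment [5]. The passage from a feedback nonlinearity to a switched linear system is standard [6], as are the extremal norms of Barabanov [7]. Kozyakin [8] combined rotations with projections to show that switched stability is not an algebraic condition, and the necessity half of Theorem 1 uses this idea. The conjecture that worst-case switching can always be taken periodic [9] was disproved with pairs of nonnegative $2\times2$ matrices [10–12]. Our use of a rotation number follows Ref. [11] and the non-crossing arguments of Aubry–Mather theory [13]. Those results do not cover the triad, whose switched system is three-dimensional and contains a rotation. For pairs of rotation-like matrices the required ordering appears numerically to fail even in the plane [14]. The new ingredient here is that the triad has a *supermodular* extremal norm, which restores the ordering.

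With unit delays and positive feed-forward and lateral weights, the activity of the input neuron obeys [3]

$$x(t)=\sigma\big[s(t)+\eta\,x(t-2)+\xi\,x(t-3)\big],\qquad \sigma(y)=\max\{0,y\}.\tag{1}$$

A *stimulus* is a bounded real sequence $s$, and a *response* is a solution with nonnegative initial values. The triad is *reliable* if, for every stimulus, the difference of any two responses tends to zero. A periodic stimulus *entrains* the triad if all responses converge to one response with the period of the stimulus.

Throughout we assume $\eta<0$ and $\xi\ne0$, and write $a=-\eta$, $b=|\xi|$. The cubic $\lambda^3+a\lambda+b$ has roots $re^{\pm i\theta}$ and $-2r\cos\theta$, where

$$a=r^2(1-4\cos^2\theta),\qquad b=2r^3\cos\theta,\qquad \pi/3<\theta<\pi/2 .\tag{2}$$

The linear stability criterion is $r<1$. The resonant frequency is $\theta/2\pi$ for $\xi<0$ and $1/2-\theta/2\pi$ for $\xi>0$. We define the bandwidth as $\Gamma=-(\ln r)/\pi$. As $r\to1$, this is asymptotic to the full width at half maximum of the linear power response.

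**Theorem 1.** *There is a continuous function $r_*:(\pi/3,\pi/2)\to(0,1]$ such that a triad with $\eta<0$, $\xi\neq0$ is reliable if and only if $r<r_*(\theta)$. Moreover, $r_*(\theta)=1$ if and only if*

$$\frac\theta\pi=\frac{k}{2k+1}\quad\text{or}\quad\frac\theta\pi=\frac{k}{3k-1}\qquad\text{for an integer }k\ge2.\tag{3}$$

*At every other $\theta$, a reliable triad has $\Gamma>-(\ln r_*(\theta))/\pi>0$.*

We begin with the difference $d_t$ of two responses. Put $u_t=d_t$ if $\xi<0$ and $u_t=(-1)^td_t$ if $\xi>0$. Since the slopes of $\sigma$ lie in $[0,1]$,

$$u_t=\epsilon_t\tilde u_t,\qquad \tilde u_t=-au_{t-2}-bu_{t-3},\qquad 0\le\epsilon_t\le1.\tag{4}$$

We call $\epsilon_t$ a *gate*. It is open if $\epsilon_t=1$ and closed if $\epsilon_t=0$.

Conversely, every bounded solution of Eq. (4) comes from two responses. Take $x=\sigma(d)$ and $x'=\sigma(-d)$, let $L=\eta x(t-2)+\xi x(t-3)$, define $L'$ likewise, and put $s(t)=|d_t|-\max\{L,L'\}$. If $L\ge L'$, then $0\le d_t\le L-L'$, so $s+L=d_t$ and $s+L'\le0$. The other case is symmetric. This stimulus is periodic if $u$ is, and nonnegative if $\xi<0$.

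The state $z(t)=(u_{t-1},u_t,\tilde u_{t+1})$ satisfies $z(t)=A_{\epsilon_t}z(t-1)$, where

$$A_\epsilon z=(z_2,\ \epsilon z_3,\ -az_2-bz_1).$$

Write $A=A_1$ and $P=\mathrm{diag}(1,0,1)$, so that $A_0=PA$. Let $\hat\rho$ be the joint spectral radius of $\{A_0,A_1\}$, the largest growth rate per step of their products. It depends continuously on the matrices [15]. For a seminorm $N$ define

$$TN(z)=\max_{0\le\epsilon\le1}N(A_\epsilon z)=\max\{N(Az),N(PAz)\}.$$

Call a vector *alternating* if its signs are strictly $(+,-,+)$ or $(-,+,-)$. If $A_\epsilon z$ is alternating, so is $z$. For a row vector $n$, if $nA=(-bn_3,\,n_1-an_3,\,n_2)$ is alternating, so is $n$. Sign rules of this kind are familiar from cyclic feedback systems [16].

Let $D$ be the interior of the set of non-alternating vectors, so that $AD\subset D$. A *wall* of a polyhedral seminorm is a two-dimensional common face of two of its maximal regions of linearity. We use the following properties.

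- **(W)** Every wall that meets $D$ has a non-alternating normal.
- **(S)** $N$ is supermodular in $(z_2,z_3)$ on the closed orthant $(+,+,-)$, and in $(z_1,z_2)$ on the closed orthant $(+,-,-)$.
- **(M1)** $N(z_1,z_2,\epsilon z_3)\le N(z)$ for $0\le\epsilon\le1$.
- **(M2)** $N$ is nondecreasing in $z_1$ where $z_1,z_2\ge0$.
- **(M3)** $N$ is nondecreasing in $z_2$ where $z_1,z_2,z_3\ge0$.

Here supermodular means that the change in $N$ on raising one variable is a nondecreasing function of the other.

**Lemma 1.** *(i) For polyhedral $N$, (W) implies (S). If $N$ has (W) and (M3), then $TN$ has (W). (ii) There is a norm $N$ with (S) and $TN=\hat\rho N$.*

*Proof.* (i) The distributional Hessian of $N$ is a sum over walls of positive multiples of $n\otimes n$ times surface measure, where $n$ is the normal. If $n\cdot z=0$ for some $z$ in the open orthant $(+,+,-)$, then $n$ is alternating exactly when $n_2n_3<0$. In the orthant $(+,-,-)$ the condition is $n_1n_2<0$. On these two orthants, therefore, (W) is equivalent to (S).

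By convexity, $\tilde N=\max\{N,N\circ P\}$ is the maximum of $N(z_1,y,z_3)$ over $y$ between $0$ and $z_2$. This operation preserves (S), by the argument of Topkis [17]. Take maximizers $y,y'$ at the two unordered corners of a rectangle. Then $\min\{y,y'\}$ is admissible at the lower corner and $\max\{y,y'\}$ at the upper corner, and (S) for $N$ gives the required inequality.

On the orthant $(+,+,+)$ we have $\tilde N=N$ by (M3). The opposite orthants follow by evenness, and walls inside coordinate planes have non-alternating normals. Thus $\tilde N$ has (W). So does $TN=\tilde N\circ A$, by the two sign rules.

(ii) The formula for $A_\epsilon$ shows that $TN$ always has (M1). It has (M2) if $N$ has (M1), and it has (M3) if $N$ has (M1) and (M2). Hence the polyhedral seminorms with (W) and (M1)–(M3) form a $T$-invariant convex cone, which contains the $\ell^1$ norm.

In the closure of this cone, the slice $\sum_iN(e_i)=1$ is convex, and it is compact by Arzelà–Ascoli. Since $TN\ge N\circ A\ne0$, Schauder's theorem gives an $N$ in the slice with $TN=\lambda N$, $\lambda>0$. It inherits (S).

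The kernel of $N$ is invariant under $A^{\pm1}$ and $PA$, hence under $P$. If $z\neq0$, one of $z,Az,A^2z$ has a nonzero second coordinate. A nonzero kernel would therefore contain $e_2$, $A^{-1}e_2=e_3$ and $Ae_2=e_1-ae_3$, which is impossible. So $N$ is a norm, and $T^jN=\lambda^jN$ gives $\lambda=\hat\rho$. ∎

If $\hat\rho<1$, this norm shows that the triad is reliable. If $\hat\rho=1$, choosing a maximizing gate at each step gives a solution of Eq. (4) with constant nonzero norm, so the triad is unreliable. If $\hat\rho>1$, choose $\kappa\in(0,1)$ such that $(\kappa a,\kappa b)$ has joint spectral radius one. Absorbing $\kappa$ into the gates again gives a bounded solution that does not decay.

The substitution $u_t\to\lambda^tu_t$ shows that $\hat\rho$ is proportional to $r$ at fixed $\theta$, and clearly $\hat\rho\ge r$. The first assertion of Theorem 1 follows with $r_*=r/\hat\rho$.

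To find when $r_*=1$, set $r=1$, so that $b=2\cos\theta$ and $a=1-b^2$. Then $A$ is conjugate to rotation by $\theta$ on the plane $E=\{z_1-bz_2+z_3=0\}$. Its remaining eigenvector is $h=(1,-b,b^2)$, with eigenvalue $-b$. Put

$$z^0=(1,0,-1)\in E,\qquad \ell^0=(b^2,0,-1),$$

so that $\ell^0h=0$. The solution through $z^0$ with all gates open is $u_t=-\sin t\theta/\sin\theta$. Hence

$$c_g:=\frac{\ell^0A^gz^0}{\ell^0z^0}=\frac{\cos(g\theta-\delta)}{\cos\delta},\qquad \tan\delta=\frac{1-b^2}{1+b^2}\cot\theta,\quad 0<\delta<\frac\pi6.\tag{5}$$

**Lemma 2.** *For $r=1$, we have $\hat\rho=1$ if and only if $|c_g|\le1$ for all $g\ge0$.*

*Proof.* Suppose $\hat\rho=1$. Then no limit of products of $A_0,A_1$ increases the norm of Lemma 1. Among these limits are the projection $\Pi$ onto $E$ along $h$, and $P\Pi$.

The matrix $P\Pi$ is singular, fixes $z^0$ and $\ell^0$, and has trace $2-\Pi_{22}=1+b^2/(1+2b^2)$. Its powers therefore converge to $Q=z^0\ell^0/(\ell^0z^0)$. Since $QA^gz^0=c_gz^0$, we get $|c_g|\le1$.

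Conversely, suppose that all $|c_g|\le1$. By Eq. (5), $\theta/\pi$ is rational. Therefore

$$V(z)=\max_g|\ell^0A^gz|$$

is a polyhedral seminorm with kernel $\mathbb Rh$, and it satisfies $V\circ A=V$ and $V(z^0)=\ell^0z^0$. Its wall normals annihilate the alternating vector $h$, so $V$ has (W).

We check that every $V_j=T^jV$ has (M3). Write

$$z=\kappa z^0+\kappa'h+\psi e_2,\qquad \psi=z_2+\frac{b(z_1+z_3)}{1+b^2},$$

where $\kappa,\kappa'$ do not depend on $z_2$. Since $V(z)\ge|\ell^0z|=V(\kappa z^0)$, the convex function $\psi\mapsto V(z)$ has a minimum at $0$. On the positive orthant $\psi\geq0$, which proves (M3) for $V$.

Invariance under $A$ gives $V_1(z)=\max_\epsilon V(z_1,z_2,\epsilon z_3)$. Likewise, $V_2(z)$ is the maximum of $V_1(z)$ and the terms

$$V(z_2,\epsilon z_3,0)=V(0,\ a\epsilon z_3+bz_2,\ b\epsilon z_3),$$

where the equality comes from applying $-A^2$. So $V_1$ and $V_2$ have (M3). For $j\ge3$ the property is automatic, by the proof of Lemma 1(ii). By Lemma 1(i), every $V_j$ now has (W) and (S).

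Clearly $V_j\ge V$. We prove by induction that $V_j=V$ on $E$. For the inductive step it suffices to show that $V_j(Pz)\le V_j(z)$ for $z\in E$. If $z_1z_3\ge0$, then $z$ or $-z$ is in the closed positive orthant, and (M3) applies. Otherwise we may take $z_1>0>z_3$. The induction hypothesis gives, for all $y$,

$$V_j(1,y,-1)\ge\ell^0z^0=V_j(1,0,-1).$$

If $z_2>0$, scale $z$ to $(1,y,w)$, where $w=by-1\in(-1,0)$. By (S),

$$V_j(1,y,w)-V_j(1,0,w)\ge V_j(1,y,-1)-V_j(1,0,-1)\ge0 .$$

If $z_2<0$, scale $z$ to $(w,y,-1)$, where $w=1+by\in(0,1)$. By (S),

$$V_j(w,0,-1)-V_j(w,y,-1)\le V_j(1,0,-1)-V_j(1,y,-1)\le0 .$$

This completes the induction. Thus $V(Bz^0)\le V(z^0)$ for every product $B$. The vectors $Bz^0$ lie in the closed cone of non-alternating vectors, on which $V$ vanishes only at $0$. They are therefore bounded, and Lemma 1(ii) gives $\hat\rho=1$. ∎

The condition in Lemma 2 says that no multiple of $\theta$ lies in $(0,2\delta)$ modulo $\pi$. Equivalently, $\theta=\pi k/q$ in lowest terms with $\delta\le\pi/2q$.

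To solve this inequality put $m=q-2k$ and $n=3k-q$. These are coprime positive integers with $q=3m+2n$, and Eq. (3) says that $m=1$ or $n=1$. With $\alpha=\pi/2-\theta=m\pi/2q$ and $\beta=3\theta-\pi=n\pi/q$, Eq. (5) becomes

$$\tan\delta=\frac{1-b^2}{1+b^2}\tan\alpha=G(b)\sin\beta,\qquad G(b)=\frac{2b}{(1+b^2)(4-b^2)}.$$

The function $G$ increases on $(0,1)$ to $G(1)=1/3$. There are four cases.

- If $m=1$, then $\delta<\alpha=\pi/2q$.
- If $n=1$, then $\delta<\beta/3<\pi/2q$.
- Let $m,n\ge2$ and $b^2<1/2$. Then $(1-b^2)/(1+b^2)>1/m$. This is immediate for $m\ge3$. For $m=2$ we have $q\ge12$, so $b^2=4\sin^2\alpha<1/3$. Hence $\tan\delta>(\tan\alpha)/m\ge\tan(\pi/2q)$.
- Let $m,n\ge2$ and $b^2\ge1/2$. Then $\sin\beta=(1-b^2)\sin\theta<0.47$, so $\beta<1/2$. Also $G(b)>0.269$. Hence $\tan\delta>0.269\cdot0.958\,\beta>0.252\,\beta>\tan(\beta/4)\ge\tan(\pi/2q)$.

This proves Theorem 1. ∎

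It follows that the closure of the reliable region meets the linear stability boundary $\eta=\xi^2-1$, $0<|\xi|<1$, in a countably infinite set. The reliable region therefore cannot be described by finitely many polynomial inequalities, in contrast to the linear stability region of Ref. [3].

Near the frequency studied in Ref. [3] the lower bound can be made explicit. Closing every fifth gate, with $u_0=0$, gives

$$\begin{pmatrix}u_6\\u_7\end{pmatrix}=\begin{pmatrix}2ab&a^2\\b^2&ab\end{pmatrix}\begin{pmatrix}u_1\\u_2\end{pmatrix}.$$

The leading eigenvalue is $(3+\sqrt5)ab/2$, so a reliable triad has

$$\Gamma>\frac1{5\pi}\ln\!\big[(3+\sqrt5)\cos\theta\,(1-4\cos^2\theta)\big].\tag{6}$$

At $2\cos\theta=1/\sqrt3$, which for $\xi<0$ is frequency $0.2034$, this forces $\Gamma>4.8\times10^{-4}$. At frequency exactly $0.2$, the case $k=2$ of Eq. (3), every positive bandwidth is reliable. The example of Ref. [3], $(\eta,\xi)=(-1.5,-1.5)$, has $r>1$ and is itself unreliable.

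We now turn to circuits exactly at the limit $r=r_*(\theta)$. They are unreliable by Theorem 1. The question is whether a periodic stimulus reveals this.

**Theorem 2.** *There is a continuous function $\omega$ on $(\pi/3,\pi/2)$, equal to $\theta/\pi$ at the angles (3), such that the following holds for every triad with $\eta<0$, $\xi\ne0$ and $r=r_*(\theta)$.*

*(i) If $\omega(\theta)$ is rational, some periodic stimulus has two distinct periodic responses.*

*(ii) If $\omega(\theta)$ is irrational, every periodic stimulus entrains the triad. Moreover, every finite product of $A_0,A_1$ has spectral radius less than $\hat\rho=1$.*

*In particular, case (ii) occurs for uncountably many $\theta$ between any two of the angles (3).*

From here on $\hat\rho=1$. Then $r\le1$, so $a+b^2\le1$ and $b<1$. Scale the norm of Lemma 1 so that $N(e_2)=1$. The identity $TN=N$ gives $N(e_3)=N(1,0,-a)=1$ and $N(e_1)=b$.

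A two-sided solution of Eq. (4) is *extremal* if $N(z(t))=1$ for all $t$. Extremal solutions exist, as limits of shifts of solutions with maximizing gates. With their gates they form a compact shift-invariant set. Since $N(z(t))$ never increases, every nonzero recurrent solution is a multiple of an extremal one.

Each extremal solution has a *costate*: a sequence of row vectors with

$$|\ell(t)z|\le N(z)\ \text{ for all }z,\qquad \ell(t)z(t)=1,\qquad \ell(t-1)=\ell(t)A_{\epsilon_t}.$$

To obtain it, pull back a supporting functional from a late time and take a limit. In coordinates,

$$\ell(t)=(-bv_{t+2},\ \tilde v_t,\ v_{t+1}),\qquad v_t=\epsilon_t\tilde v_t,\qquad \tilde v_t=-av_{t+2}-bv_{t+3},$$

and $|v_t|\le1$. For all $\epsilon\in[0,1]$ we have $\ell(t)A_\epsilon z(t-1)=1+(\epsilon-\epsilon_t)\tilde u_t\tilde v_t\le1$. Hence

$$\epsilon_t=1\ \text{ if }\ \tilde u_t\tilde v_t>0,\qquad \epsilon_t=0\ \text{ if }\ \tilde u_t\tilde v_t<0,\qquad \tilde u_tv_t\ge0.\tag{7}$$

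We may close any set of gates at which $v_t=0$ and obtain another extremal solution with the same costate. Indeed, the costate equation is unchanged. The solution restarted from $z(-M)$ with the new gates thus satisfies $1=\ell(t)z(t)\le N(z(t))\le1$, and we take a limit as $M\to\infty$.

**Lemma 3.** *In an extremal solution, $|u_t|\le1$ and no three consecutive terms alternate. Zeros are at least three steps apart, and $u_t=0$ implies $u_{t-1}u_{t+1}<0$.*

*Proof.* An alternating triple makes all earlier states alternating. Then $0<|u_t|\le b|u_{t-3}|$ for all early $t$, contradicting boundedness.

Closing the gates at $t\pm1$ leaves $u_t$ unchanged and gives $z(t+1)=u_t(1,0,-a)$. So $|u_t|\le1$, with equality if $u_{t\pm1}$ were already zero. Adjacent zeros force zeros two steps apart. To separate the zeros it is therefore enough to exclude $|u_t|=1$.

Suppose $u_1=1$. Close gates $0$ and $2$ and continue with maximizing gates. The new solution is extremal and is unchanged for $t<0$. Its costate has $1=\ell(1)z(1)=\tilde v_1$, so gate $1$ is open by Eq. (7). Thus

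$$-au_{-1}-bu_{-2}=1=-av_3-bv_4 .$$

Since $z(0)=(u_{-1},0,1)$, these identities give

$$1-b^2u_{-2}v_4=-a\,\ell(2)z(0)\le a\le1-b^2 .$$

Hence $u_{-2}v_4\ge1$. As $\tilde u_4=-b$, Eq. (7) gives $v_4\le0$. It follows that $u_{-2}=-1$ and $u_{-1}=-\gamma$, where $\gamma=(1-b)/a>0$.

Repeating this argument in the original solution gives $u_{1-3j}=(-1)^j$ and $u_{-1-3j}=-(-1)^j\gamma$ for all $j\ge0$. Equation (4) at time $-1$ gives $\gamma\le au_{-3}+b\gamma$, so $u_{-3}>0$. At time $-3$ it then gives $u_{-3}\le-a+b|u_{-6}|$. In the same way $|u_{-3j-3}|\ge|u_{-3j}|+a$ for all $j\ge1$, contradicting boundedness.

Finally, suppose $u_0=0$ and $u_{-1},u_1>0$. Then $\tilde u_1>0$ forces $u_{-2}<0$, and non-alternation forces $u_{-3}\le0$. So $\tilde u_0>0$, gate $0$ is closed, and $\tilde v_0\le0$. On the other hand, $\tilde u_2,\tilde u_3<0$ gives $v_2,v_3\le0$. Since $\tilde v_0=-av_2-bv_3$, we get $v_2=v_3=0$. Closing these two gates produces an extremal solution with adjacent zeros, a contradiction. ∎

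Let $U$ be the piecewise-linear interpolant of an extremal solution, and call its zeros *crossings*. By Lemma 3, $U$ changes sign at each crossing, and crossings are more than one time unit apart. Their gaps are bounded, because Eq. (4) forbids four consecutive terms of one strict sign.

To remove ties, first close all gates with $u_t=0$, which leaves $u$ unchanged. Then choose a costate and close all gates with $v_t=0$. By Eq. (7), every remaining gate is open and has $\tilde v_t\neq0$. We call the resulting solution *reduced*. Each of its terms is zero or has the sign of the original term. By Lemma 3, reduction changes the number of crossings in any interval by a bounded amount.

**Lemma 4.** *Let $u,u'$ be reduced solutions with $u_0=u'_0=0$ and crossings $0=\tau_0<\tau_1<\cdots$ and $0=\tau'_0<\tau'_1<\cdots$. Then the differences $\tau_j-\tau_j'$ all lie in $[0,1]$ or all lie in $[-1,0]$.*

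*Proof.* Let $\Omega=z\wedge z'=(\Omega_{12},\Omega_{13},\Omega_{23})$, where $\Omega_{ij}=z_iz_j'-z_jz_i'$. Applying $A$ to both vectors sends $\Omega$ to $(\Omega_{23},\ b\Omega_{12},\ a\Omega_{23}+b\Omega_{13})$. We claim that the following list of sign patterns at time $t$ is forward invariant:

- $(0,+,0)$, with a common zero at $t$;
- $(0,0,+)$, with a common zero at $t-1$;
- $(+,0,+)$ or $(+,+,+)$.

After a common zero, both gates are open for two steps by Lemma 3. So the first pattern leads to the second, and the second to $(+,0,+)$.

From the last two patterns, $y=Az$ and $y'=Az'$ have $y\wedge y'$ strictly positive. Two open gates give $(+,+,+)$, and two closed gates give $(0,+,0)$.

Suppose the gates differ. Using the symmetry $(y,y')\mapsto(y',-y)$ and Lemma 3, we may assume that the gate of $y$ is closed and that $y_1>0>y_3$. Then

$$Py\wedge y'=\big(y_1y_2',\ (y\wedge y')_{13},\ -y_3y_2'\big).$$

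It remains to exclude $y_2'<0$. In that case, positivity of $y\wedge y'$ gives $y_2y_1'<0<y_2y_3'$.

If $y_2>0$, scale $y$ to $(1,\mu,w)$ and $-y'$ to $(1,\mu',w')$. Positivity gives $0<\mu'<\mu$ and $w'<w<0$. Put $F(\nu)=N(1,\nu,w')$.

If $y_2<0$, scale $y$ to $(w,-\mu,-1)$ and $y'$ to $(w',-\mu',-1)$. Now $0<\mu'<\mu$ and $w'>w>0$. Put $F(\nu)=N(w',-\nu,-1)$.

In both cases, $N(y)\le N(Py)$ together with (S) gives $F(\mu)\le F(0)$. Also $N(y')\ge N(Py')$ gives $F(\mu')\ge F(0)$. The convex function $F$ is therefore constant on $[0,\mu]$. Every supporting functional at $y'$ then vanishes on $e_2$, which is impossible at an open gate of a reduced solution. This proves the claim.

At time $0$ we have $\Omega=(0,*,0)$. If this is nonzero, it is on the list after a choice of the sign of $u'$. If it is zero, the solutions agree up to sign, either forever or until one has state $Py$ and the other has state $y\ne Py$. At that time $\Omega=\pm y_2(y_1,0,-y_3)$, which is again on the list up to sign.

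We may therefore assume $\Omega_{12}\ge0$ from time $0$ on. This quantity is the Wronskian $U\dot U'-\dot UU'$ on the preceding unit interval. So $UU'$ changes from positive to negative at crossings of $u$ alone, and from negative to positive at crossings of $u'$ alone. It keeps its sign at common crossings. The unshared crossings thus alternate, and $\tau_j-\tau_j'$ has a constant weak sign.

For the size bound, compare $u_t$ with $u'_{t+1}$. Choose signs so that $z(0)=(z_1,0,z_3)$ and $z'(0)=(z_1',0,z_3')$ have $z_1>0>z_3$ and $z_1'<0<z_3'$. Then

$$z(0)\wedge z'(1)=(z_1z_3',\ -bz_1z_1',\ -z_3z_3')$$

is strictly positive. Unshared crossings again alternate, starting with the crossing of $u$ at $0$. Hence $\tau_j'-1\le\tau_j$. Exchanging $u$ and $u'$ completes the proof. ∎

We can now define $\omega$. By the ergodic theorem, some extremal solution has a limiting number $\omega>0$ of crossings per unit of forward time. By Lemma 4, all solutions whose reductions have a zero share their asymptotic crossing rate.

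A reduced solution without zeros has all gates open, so it is a sinusoid of angular frequency $\theta$ and $r=1$. Whenever $r=1$, Theorem 1 shows that $\sin t\theta$ is periodic. A multiple of it is then extremal, has a zero, and has the same rate $\theta/\pi$. So all extremal solutions have one rate $\omega(\theta)$, equal to $\theta/\pi$ at the angles (3).

For continuity, let $\theta_i\to\theta$ and choose shift-invariant probability measures on the corresponding extremal solutions. They all live on the compact space $([-1,1]\times[0,1])^{\mathbb Z}$. Any weak limit is invariant and is carried by solutions of Eq. (4) at $\theta$. These solutions are nonzero, since $\|z(t)\|_1\ge1$ on every extremal solution.

Under the limit measure, $N(z(t))$ is stationary and nonincreasing, hence almost surely constant. Almost every solution is therefore a multiple of an extremal one. By Lemma 3, sufficiently nearby sequences have the same number of crossings in $[0,M)$, up to two at the ends. Taking expectations gives $\limsup_i|\omega(\theta_i)-\omega(\theta)|\le2/M$ for every $M$. Thus $\omega$ is continuous.

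Next, suppose that a product $B$ containing $A_0$ has spectral radius one. We show that there is a periodic extremal solution. Permute $B$ cyclically so that its range lies in $\{z_2=0\}$. A nonreal eigenvalue of modulus one would make every vector in this plane recurrent. Then $e_3$ would lie on an extremal solution with adjacent zeros, contrary to Lemma 3. So $B$ has an eigenvalue $\pm1$, whose eigenvector gives the periodic solution.

*Proof of Theorem 2(i).* By the converse to Eq. (4), it suffices to find a periodic extremal solution. If $r=1$ we already have one. If $r<1$, the zeros of a reduced solution have bounded gaps, because $A^g\to0$.

Write $\omega=k/q$. The indices $j$ with $\tau_j\in\mathbb Z$ have positive lower density, and the corresponding integers $k\tau_j-qj$ are $o(j)$. Two of them therefore coincide, say at $i$ and $i+J$. Then $p=\tau_{i+J}-\tau_i$ equals $J/\omega$.

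By Lemma 4, the numbers $\tau_{j+J}-\tau_j-p$ have one weak sign for $j\ge i$. Their mean is $J/\omega-p=0$, so they are arbitrarily small on arbitrarily long stretches. A limit of shifts is then an extremal solution with gates in $\{0,1\}$ and a $p$-periodic zero set. Its gates may be taken closed at the zeros and open elsewhere. The product over one period has spectral radius one, and it contains $A_0$ because $r<1$. The preceding paragraph applies. ∎

*Proof of Theorem 2(ii).* Since $\omega$ is irrational, $r<1$ and no extremal solution is periodic. Hence every product has spectral radius less than one.

Let $s$ have period $p_0$. Equation (1) preserves the cube $[0,\max|s|/(1-b)]^3$ of three consecutive activities. Brouwer's theorem therefore gives a $p_0$-periodic response $x^*$.

Suppose that some response does not converge to $x^*$. The norm $N(z(t))$ of the difference then decreases to a positive limit. A limit of shifts by multiples of $2p_0$ yields a two-sided response $x$ such that $d=x-x^*$ gives a multiple of an extremal solution $u$.

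If $x^*(t)>0$ for all $t$, no gate of $u$ is closed, provided we take $\epsilon_t=1$ when $\tilde u_t=0$. By Eq. (7), $\epsilon_t<1$ then implies $\tilde v_t=0$. Hence $v_t=\tilde v_t$ for all $t$, and $\ell(0)=\ell(t)A^t\to0$, a contradiction.

Otherwise $x^*(t_0)=0$ for some $t_0$. Since $x\ge0$, we may assume that $u_t\ge0$ for all $t\equiv t_0\pmod{2p_0}$. This property survives reduction, so we take $u$ reduced. It has infinitely many zeros at positive times. Choose two of them, $\tau_i<\tau_{i+J}$, with $J$ even and $p=\tau_{i+J}-\tau_i$ divisible by $2p_0$.

A large time $t\equiv t_0$ lies in an interval $[\tau_j,\tau_{j+1}]$, $j\ge i$, on which $U\ge0$. By Lemmas 3 and 4,

$$t+p\in[\tau_{j+J}-1,\ \tau_{j+J+1}+1]\subset(\tau_{j+J-1},\ \tau_{j+J+2}).$$

Since $J$ is even and $u_{t+p}\ge0$, it follows that $t+p\in[\tau_{j+J},\tau_{j+J+1}]$. Iterating gives $\omega=J/p$, again a contradiction. ∎

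The last assertion of Theorem 2 follows from the intermediate value theorem.

These results have three implications for the triad as a filter. First, resonant frequency and sharpness cannot be set independently: a reliable circuit that is tuned sharply enough at one of the frequencies (3) loses reliability when its frequency is shifted at fixed bandwidth. Second, although two effective weights determine the circuit, no finite set of polynomial conditions on them decides whether it is reliable. Third, testing with periodic stimuli of every period, amplitude and waveform does not certify reliability. We have not found a closed form for $r_*$ or an explicit angle with irrational $\omega$. The bound (6) is also numerically small, so it constrains only very sharply tuned circuits.

---

[1] Z. F. Mainen and T. J. Sejnowski, Science **268**, 1503 (1995).

[2] H. Jaeger, GMD Report 148 (2001).

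[3] M. S. Caudill, S. F. Brandt, Z. Nussinov, and R. Wessel, arXiv:0903.2569 (2009).

[4] I. B. Yildiz, H. Jaeger, and S. J. Kiebel, Neural Networks **35**, 1 (2012).

[5] A. Duvall and E. Sontag, arXiv:2310.03241 (2023).

[6] A. P. Molchanov and Ye. S. Pyatnitskiy, Syst. Control Lett. **13**, 59 (1989).

[7] N. E. Barabanov, Autom. Remote Control **49**, 152 (1988).

[8] V. S. Kozyakin, Autom. Remote Control **51**, 754 (1990).

[9] J. C. Lagarias and Y. Wang, Linear Algebra Appl. **214**, 17 (1995).

[10] T. Bousch and J. Mairesse, J. Amer. Math. Soc. **15**, 77 (2002).

[11] V. S. Kozyakin, Autom. Remote Control **68**, 174 (2007).

[12] K. G. Hare, I. D. Morris, N. Sidorov, and J. Theys, Adv. Math. **226**, 4667 (2011).

[13] S. Aubry and P. Y. Le Daeron, Physica D **8**, 381 (1983).

[14] V. S. Kozyakin, arXiv:2112.00391 (2021).

[15] C. Heil and G. Strang, in *Linear Algebra for Signal Processing* (Springer, New York, 1995), p. 51.

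[16] J. Mallet-Paret and H. L. Smith, J. Dyn. Differ. Equ. **2**, 367 (1990).

[17] D. M. Topkis, Oper. Res. **26**, 305 (1978).
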